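\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bin}{\operatorname{Bin}}

\title{When Is Exhaustive-Serve-Longest Control Optimal for Multi-robot Scheduling?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $M$ robots that serve $N$ queues with independent Bernoulli arrivals, unit service and switching times, at most one robot per queue, and holding costs discounted by a factor $\beta$. For a common arrival rate $p$, the Exhaustive-Serve-Longest (ESL) policy has been reported to be optimal for every $\beta<1$. We show that this is false for every $p\in(0,1)$ and every $2\le M<N$, and we prove a sharp replacement. For $M\ge2$ and $N\ge M+3$, ESL is optimal for all $p$ if and only if $\beta\le1/2$. At a given $p\le2/3$, it is optimal for all $M$ and $N$ in the larger range $\beta\le1/(2-p)$. We also treat unequal rates: for $2\le M<N$, exhaustive service is optimal for all rate vectors if and only if $\beta\le(\sqrt5-1)/2$. Finally, for any fixed $\beta$, fixed ratio $M/N$ and common rate $p<M/(2N-M)$, the excess cost of ESL from an empty initial state is exponentially small in $N$.
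\end{abstract}

\section{INTRODUCTION}

A team of robots that serves randomly arriving tasks at separate locations loses capacity whenever a robot travels. A controller must therefore decide when a robot should leave its location and where it should go. The simplest answer is to finish the local work and then move to the largest unattended backlog. Our goal is to determine when this rule is optimal.

With one server, the question belongs to the theory of polling systems. Hofri and Ross \cite{HR} study optimal switching between two queues with setup times. Levy, Sidi and Boxma \cite{LSB} show by sample-path comparison that exhaustive service minimizes unfinished work among a broad class of disciplines. Liu, Nain and Towsley \cite{LNT} establish exhaustive service and longest-queue routing for symmetric single-server systems. Without switching delays, balancing arguments prove the optimality of longest-queue rules in symmetric systems with one or several servers \cite{TE,GMT}. None of these models combines several servers with switching delays.

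Deterministic scheduling suggests that the combination behaves differently. On parallel machines it can pay to split a job \cite{McN}, longest-first assignment need not balance the loads \cite{Gra}, and preemptive problems with setup times are NP-hard \cite{MP}. The first two effects are the ideas behind our light-traffic counterexamples.

Our work is closest to that of Merati and Casta\~n\'on \cite{MC}, who introduce the model studied here and the \textbf{Exhaustive-Serve-Longest (ESL)} policy. Their Theorem~4 asserts that ESL is optimal for equal arrival rates and every discount factor. Their Proposition~1 asserts that leaving a nonempty location is always suboptimal. The later paper \cite{MALC} uses the first assertion to obtain optimal benchmarks, and the second to restrict learned policies under unequal rates. However, the proof of that proposition compares only against policies in which abandoned tasks are left for the robot that abandoned them. Another robot can collect those tasks, and both assertions turn out to be false.

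In this work, we replace the two assertions by statements with best possible constants. For equal rates, $M\ge2$ and $N\ge M+3$, ESL is optimal for every rate exactly when $\beta\le1/2$. For $2\le M<N$, exhaustive service is optimal for every rate vector exactly when $\beta\le(\sqrt5-1)/2$. The sufficient range for ESL grows with the common rate $p$ and approaches $(0,1)$ as $p\to1$. Nevertheless, for every fixed $p$ and $2\le M<N$, ESL fails when $\beta$ is close enough to one. It fails at $\beta=0.99$ in one of the configurations simulated in \cite{MC}. An exact cost identity also shows that, for every $\beta$, ESL is nearly optimal in large, lightly loaded symmetric systems that start empty. Our optimality proofs use the symmetry between queues, as in \cite{LNT,TE,MC}, together with a coupling that holds one robot in place without delaying the rest of the schedule.

\section{Problem Formulation}

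This section recalls the model of \cite{MC} and rewrites its objective in terms of lost service capacity.

\subsection{System description}
There are $N$ locations with unlimited buffers and $M\le N$ identical robots, and $K=N-M$. Time is slotted. In each slot a robot serves one task at its location, idles, or travels to another location. No two robots may occupy the same location. At the end of slot $t$, location $i$ receives $a_i(t)\sim\text{Bernoulli}(p_i)$ tasks, independently over locations and slots. We assume $0<p_i<1$ and write $q_i=1-p_i$. The system is \emph{symmetric} if $p_i\equiv p$, and we then drop the subscripts.

\subsection{State dynamics}
The state at the start of a slot is $(S,x)$, where $S$ is the set of $M$ occupied locations and $x$ is the vector of queue lengths. A joint action determines the next occupied set $S'$ and the served set
\[
D\subseteq\{i\in S\cap S':x_i>0\}.
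\]
Every such pair with $|S'|=M$ is feasible, since the robots in $S\setminus S'$ can travel to $S'\setminus S$. The next state is $(S',x-\one_D+a)$. We write $e_i$ for the $i$th unit vector and $|x|=\sum_ix_i$.

A policy is \emph{exhaustive} if every robot at a nonempty location serves. ESL is the exhaustive policy that sends the robots at empty locations to distinct longest nonempty unoccupied locations. Robots left without a destination idle. Ties are broken arbitrarily; in a symmetric system this does not affect the cost.

\subsection{Performance criterion}
Policies may be randomized and history dependent. For $\beta\in(0,1)$, let
\[
V_\pi(S,x)=\E\sum_{t\ge0}\beta^t|x(t)|,\qquad V^*=\inf_\pi V_\pi .
\]
A policy is \emph{optimal} if it attains $V^*$ from every initial state. Call $\ell(t)=M-|D(t)|$ the \emph{loss} in slot $t$, and put $U_\pi=\E\sum_t\beta^t\ell(t)$. Summing the dynamics gives the standard relation
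\begin{equation}\label{eq:VU}
V_\pi(S,x)=\frac{|x|}{1-\beta}+\frac{\beta\,(\sum_ip_i-M)}{(1-\beta)^2}+\frac{\beta}{1-\beta}\,U_\pi(S,x).
\end{equation}
Hence it suffices to minimize $U_\pi$. The loss is bounded and the action sets are finite. By \cite[Ch.~6]{Put}, $U=\inf_\pi U_\pi$ is therefore the limit of value iteration for
\begin{equation}\label{eq:bellman}
U(S,x)=\min_{S',D}\bigl\{M-|D|+W(S',x-\one_D)\bigr\},\qquad W(S,y)=\beta\,\E\, U(S,y+a),
\end{equation}
and a stationary policy is optimal if and only if it attains the minimum at every state. In a symmetric system, $U$ and $W$ are invariant under relabeling of the locations.

The loss problem also makes sense with infinite queues. Replacing each infinite queue by one of length $L$ changes $U$ by at most $M\beta^L/(1-\beta)$, because the same actions are feasible in the first $L$ slots. We call this \emph{truncation}. Queues are finite unless stated otherwise.

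We use the constants
\[
\theta_i=\frac{\beta q_i}{1-\beta p_i},\qquad \mu_i=\frac{\theta_i}{1-\beta p_i\theta_i},\qquad \gamma=\frac{\sqrt5-1}{2}.
\]
Here $0<\theta_i<\beta$, $\theta_i$ increases with $\beta$, and $\gamma+\gamma^2=1$. Since $\theta_i=\beta(q_i+p_i\theta_i)$,
\begin{equation}\label{eq:theta}
\beta\,\E\,\theta_i^{\,n+a_i}=\theta_i^{\,n+1}.
\end{equation}
Under uninterrupted service, a queue of length $n$ at location $i$ empties once $n$ arrival-free slots have passed. Its emptying time $T$ is thus a sum of $n$ independent geometric variables, and $\E\beta^T=\theta_i^n$.

\section{Exhaustive Service and Switch-to-Longest}

This section gives conditions under which the two parts of ESL are optimal. The first three propositions concern service and allow unequal rates. The next two concern routing in the symmetric system.

\begin{proposition}\label{prop:marginal}
For every state and every location $i$,
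\begin{align}
0&\le U(S,x)-U(S,x+e_i)\le\theta_i^{\,x_i+\one\{i\notin S\}},\label{eq:mU}\\
0&\le W(S,y)-W(S,y+e_i)\le\theta_i^{\,y_i+1+\one\{i\notin S\}}.\label{eq:mW}
\end{align}
For each $S'$, the unique best served set in \eqref{eq:bellman} is $D=\{i\in S\cap S':x_i>0\}$.
\end{proposition}

\begin{proof}
We use induction along value iteration, started from zero. If an iterate satisfies \eqref{eq:mU}, then the corresponding $W$ satisfies \eqref{eq:mW} by \eqref{eq:theta}. Serving one more task lowers the loss by $1$ and raises $W$ by less than $1$, so the largest $D$ is best.

Now fix $S'$ and subtract its value at $x+e_i$ from its value at $x$. If $i\in S\cap S'$ and $x_i=0$, the difference is $1$. If $i\in S\cap S'$ and $x_i\ge1$, it lies in $[0,\theta_i^{x_i}]$. If $i\notin S\cap S'$, it lies in $[0,\theta_i^{x_i+1}]$. Minimizing over $S'$ gives \eqref{eq:mU} for the next iterate.
\end{proof}

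From now on, ``the action $S'$'' includes this largest served set $D$, and
\[
Q(S,x;S')=M-|D|+W(S',x-\one_D).
\]
The next proposition bounds the cost of holding a robot at its location.

\begin{proposition}\label{prop:hold}
Let $i\in S$, and let $S'$ be an action that does not serve $i$ at $(S,x)$.
\begin{enumerate}
\item[(a)] If $x_i=0$, then $U(S,x+e_i)\le Q(S,x;S')-1+\mu_i$.
\item[(b)] If $x_i\ge1$, then $U(S,x)<Q(S,x;S')-1+\theta_i^{x_i}/(1-\theta_i)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $n=\max(x_i,1)$. We couple two systems on the same arrivals.

\smallskip\noindent\textbf{System $G$} starts at $(S,x)$, takes the action $S'$, and then follows an optimal stationary policy. Its occupied sets are $S_0=S,S_1=S',S_2,\dots$, and its expected discounted loss is $Q(S,x;S')$.

\smallskip\noindent\textbf{System $\Pi$} starts at the same state, except that it has $n$ tasks at $i$. Let $T$ be the emptying time of that queue under uninterrupted service. Set $R_0=S\setminus\{i\}$, and choose by a fixed rule sets $R_{t+1}$ of size $M-1$ with
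\[
R_t\cap S_{t+1}\subseteq R_{t+1}\subseteq S_{t+1}\setminus\{i\}.
\]
System $\Pi$ occupies $R_t\cup\{i\}$ at times $t\le T$, and $S_{T+1}$ at time $T+1$. In each slot $t\le T$ it serves those locations of $R_t$ that $G$ serves. It also serves $i$ when $t<T$. From time $T+1$ on it acts optimally.

\smallskip
Through slot $T$, system $\Pi$ serves a location $j\ne i$ only when $G$ does, so its queue at $j$ is at least that of $G$. A location of $R_t$ served by $G$ lies in $R_t\cap S_{t+1}$ and so remains occupied in $\Pi$. The actions of $\Pi$ are therefore feasible, and they use only past arrivals.

The set $S_t\setminus R_t$ has one element. Thus $\Pi$ loses no more than $G$ in slots $0<t<T$, and at most one more in slot $T$. In slot $0$ that element is $i$, which $G$ does not serve, so $\Pi$ loses one less.

After the service of slot $T$, the two systems have the same next occupied set. Queue $i$ is empty in $\Pi$ and holds at most $x_i+T-n$ tasks in $G$. By \eqref{eq:mW}, the expected discounted loss of $\Pi$ is at most
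\[
Q(S,x;S')-1+\E\Bigl[\beta^T\sum_{k=0}^{x_i+T-n}\theta_i^k\Bigr],
\]
where the term $k=0$ accounts for slot $T$. The expectation is strictly less than $\theta_i^n/(1-\theta_i)$, which proves (b). In case (a), $T$ is geometric and the expectation equals
\[
\sum_{k\ge0}\theta_i^k\,\E\bigl[\beta^T\one\{T>k\}\bigr]=\sum_{k\ge0}\theta_i^{k+1}(\beta p_i)^k=\mu_i .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:exh}
Let $i\in S$ and $x_i\ge1$. Every optimal action at $(S,x)$ serves $i$ under any one of the following conditions:
\begin{enumerate}
\item[(a)] $\theta_i^{x_i}\le1-\theta_i$, which holds in particular if $\theta_i\le1/2$;
\item[(b)] $\theta_i<\gamma$ and $\theta_i\le q_i$;
\item[(c)] $\beta\le\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:hold}(b). Under (b) we have $\theta_i^2<1-\theta_i$, so (a) covers $x_i\ge2$. The case $x_i=1$ needs a refinement of the coupling and is proved in Section~\ref{app:exh}.

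Under (c), $\theta_i<\gamma$. If $p_i\le\gamma$, then $\beta(1+p_i)\le1$, which is equivalent to $\theta_i\le q_i$, and (b) applies. If $p_i>\gamma$, then $\beta(2-p_i)\le1$, which is equivalent to $\theta_i\le1/2$, and (a) applies.
\end{proof}

We turn to routing. The next two propositions assume a symmetric system with
\begin{equation}\label{eq:C}
\theta\le\frac12,\qquad \mu+\frac{\theta^2}{\beta}\le1 .
\end{equation}
All optimal actions are then exhaustive, by Proposition~\ref{prop:exh}(a). A queue that one robot passes over may be taken by another robot, so we first compare two occupied queues.

\begin{proposition}\label{prop:balance}
In a symmetric system satisfying \eqref{eq:C}, let $1,2\in S$ and $y_1\le y_2$. Then $W(S,y+e_1)\le W(S,y+e_2)$.
\end{proposition}

\begin{proof}
Let $H$ be the supremum of $[W(S,y+e_1)-W(S,y+e_2)]^+$ over all such $(S,y)$. It is finite because $W$ is bounded. If $y_1=y_2$, the difference is zero by symmetry. Otherwise put $x=y+a$, so that $x_1\le x_2$ and $x_2\ge1$.

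If $x_1\ge1$, an optimal action $S'$ at $x+e_2$ serves a set $D$ containing $1$ and $2$. The same action serves the same set at $x+e_1$. The vector $y'=x-\one_D$ has $y_1'\le y_2'$, so
\[
U(S,x+e_1)-U(S,x+e_2)\le W(S',y'+e_1)-W(S',y'+e_2)\le H .
\]
If $x_1=0$, apply Proposition~\ref{prop:hold}(a) to an optimal action at $x$, and then \eqref{eq:mU}:
\[
U(S,x+e_1)\le U(S,x)-1+\mu\le U(S,x+e_2)-1+\mu+\theta^{x_2}.
\]
The event $\{x_1=0\}$ is independent of $x_2$, and $\E\theta^{x_2}=\theta^{y_2+1}/\beta\le\theta^2/\beta$. By \eqref{eq:C}, this event contributes at most zero to the expected difference. Hence $H\le\beta H$, and $H=0$.
\end{proof}

\begin{proposition}\label{prop:longer}
In a symmetric system satisfying \eqref{eq:C}, let $1\in S$, $y_1\le y_2$, and let $\delta\ge1$ be an integer. Then $W(S,y+\delta e_1)\le W(S,y+\delta e_2)$, whether or not $2\in S$.
\end{proposition}

\begin{proof}
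Let $H$ be the supremum of the positive part of the difference over all such $(S,y,\delta)$. When queue vectors agree elsewhere, we display only their first two coordinates.

Suppose $2\in S$. Starting from $(y_1,y_2+\delta)$, move $\min(\delta,y_2-y_1)$ tasks, one at a time, from queue $2$ to queue $1$. Before each move queue $2$ is strictly longer, so $W$ does not increase, by Proposition~\ref{prop:balance}. The result is $(y_1+\delta,y_2)$ or its mirror image. The difference is therefore at most zero.

Suppose $2\notin S$. Put $x=y+a$, and let $S'$ be optimal at $(S,x+\delta e_2)$. It suffices to prove, for every value of $a$, that
\begin{equation}\label{eq:step}
U(S,x+\delta e_1)-U(S,x+\delta e_2)\le H,
\end{equation}
since this gives $H\le\beta H$.

If $x_1\ge1$, then $1\in S'$, and $S'$ serves the same set $D$ in both states. The vector $y'=x-\one_D$ satisfies $y_1'=x_1-1\le y_1\le x_2=y_2'$. So \eqref{eq:step} follows from the definition of $H$.

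If $x_1=0$, write $z=x_2$. The two states are $(\delta,z)$ and $(0,z+\delta)$. We show in three cases that the left side of \eqref{eq:step} is at most zero.

\smallskip\noindent\textbf{(A) $1\in S'$.} Use $S'$ at $(\delta,z)$. It serves one more task than at $(0,z+\delta)$. By \eqref{eq:mW}, adding any number of tasks to one queue lowers $W$ by at most $\theta/(1-\theta)\le1$. Hence
\[
W\bigl(S',(\delta-1,z)\bigr)\le W\bigl(S',(0,z)\bigr)\le W\bigl(S',(0,z+\delta)\bigr)+1,
\]
and the extra service pays for the difference.

\smallskip\noindent\textbf{(B) $1\notin S'$ and $2\in S'$.} Use $S''=(S'\setminus\{2\})\cup\{1\}$ at $(\delta,z)$. Again one more task is served. Exchanging the labels $1$ and $2$, and arguing as in (A),
\[
W\bigl(S'',(\delta-1,z)\bigr)=W\bigl(S',(z,\delta-1)\bigr)\le W\bigl(S',(0,z+\delta)\bigr)+1 .
\]

\smallskip\noindent\textbf{(C) $1,2\notin S'$.} If $z=0$, the action $S'$ serves the same set in both states and leads to mirror-image states, so its two values are equal. If $z\ge1$, Propositions~\ref{prop:marginal} and~\ref{prop:hold}(a) give
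\begin{align*}
U(S,x+\delta e_1)\le U(S,x+e_1)&\le Q(S,x;S')-1+\mu\\
&\le Q(S,x+\delta e_2;S')-1+\mu+\frac{\theta^{z+2}}{1-\theta}.
\end{align*}
The last step uses \eqref{eq:mW} with $2\notin S'$. Since $\theta^{z+2}/(1-\theta)\le\theta^2\le\theta^2/\beta$, condition \eqref{eq:C} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:opt}
Define
\[
b(p)=\begin{cases}1/(2-p),&0<p\le2/3,\\ 4/(9-5p),&2/3<p<1.\end{cases}
\]
In the symmetric system with any $M\le N$, ESL is optimal whenever \eqref{eq:C} holds. In particular, it is optimal whenever $\beta\le b(p)$.
\end{theorem}

\begin{proof}
Fix $(S,x)$, and let $D$ be the set of nonempty occupied locations. By Proposition~\ref{prop:exh}(a), every optimal $S'$ contains $D$. All actions containing $D$ have the same loss and leave the same vector $y=x-\one_D$. It remains to choose the other $M-|D|$ members of $S'$.

Suppose, after relabeling, that $1\in S'\setminus D$, $2\notin S'$, and $y_1\le y_2$. Replacing $1$ by $2$ in $S'$ changes the continuation value from $W(S',(y_1,y_2))$ to $W(S',(y_2,y_1))$, by symmetry. If $y_1=y_2$, these are equal. Otherwise Proposition~\ref{prop:longer}, applied to $(y_1,y_1)$ with $\delta=y_2-y_1$, shows that the value does not increase. Thus any choice of $M-|D|$ longest queues outside $D$ is optimal, and ESL makes such a choice.

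The quantities $\theta$, $\mu$ and $\theta^2/\beta=\theta(q+p\theta)$ increase with $\beta$. So it is enough to check \eqref{eq:C} at $\beta=b(p)$. At $\beta=1/(2-p)$ we have $\theta=1/2$ and
\[
\mu+\frac{\theta^2}{\beta}=\frac{2-p}{4-3p}+\frac{2-p}{4}=1-\frac{p(2-3p)}{4(4-3p)},
\]
which is at most $1$ for $p\le2/3$. At $\beta=4/(9-5p)$ we have $\theta=4/9$ and
\[
\mu+\frac{\theta^2}{\beta}=\frac{4(9-5p)}{81-61p}+\frac{4(9-5p)}{81}.
\]
This is convex in $p\in[0,1]$, with endpoint values $8/9$ and $404/405$, so it is less than $1$.
\end{proof}

\section{Sharpness and Larger Discount Factors}

We now examine what happens beyond these ranges. We first give counterexamples in light traffic (\S\ref{sec:light}), then treat fixed arrival rates (\S\ref{sec:fixed}), and finally collect the thresholds (\S\ref{sec:results}). The system is symmetric in the first two subsections.

Let $z_L$ be the state with one task at each occupied location, $L$ tasks at one unoccupied location, and no other tasks.

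\subsection{Light traffic}\label{sec:light}

\begin{proposition}\label{prop:light}
Fix $M\ge2$, $N$ and $\beta$. For all sufficiently small $p>0$:
\begin{enumerate}
\item[(a)] if $N\ge M+3$ and $\beta>1/2$, ESL is not optimal;
\item[(b)] if $N\ge M+1$ and $\beta>\gamma$, no exhaustive policy is optimal.
\end{enumerate}
\end{proposition}

\begin{proof}
The probability of an arrival before time $t$ is at most $Npt$. So for every policy $\pi$, the value $U_\pi$ is within $MNp\beta/(1-\beta)^2$ of its value on the arrival-free path. It suffices to find a fixed positive gain in $\sum_t\beta^t|D(t)|$ on that path.

\smallskip\noindent\textbf{(a) Switching to a shorter queue.} Choose $k\ge1$ with $\beta^{k+1}<2\beta-1$. Robot~1 starts at an empty location and robot~2 at a location with one task. Every other robot starts with $2k+3$ tasks and serves them. Three unoccupied locations hold $k+1$, $k$ and $k$ tasks, and the rest are empty. In both schedules below, robot~2 serves in slot $0$ and travels in slot $1$.

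Under ESL, robot~1 serves the longest unoccupied queue in slots $1,\dots,k+1$. Robot~2 serves one shorter queue in slots $2,\dots,k+1$. The last queue is served in slots $k+3,\dots,2k+2$.

Alternatively, robot~1 serves the two shorter queues in slots $1,\dots,k$ and $k+2,\dots,2k+1$. Robot~2 serves the longest one in slots $2,\dots,k+2$. The gain over ESL is
\[
-\beta^{k+1}+2\beta^{k+2}-\beta^{2k+2}=\beta^{k+1}\bigl(2\beta-1-\beta^{k+1}\bigr)>0 .
\]

\smallskip\noindent\textbf{(b) Leaving a nonempty queue.} Start from $z_L$. An exhaustive policy cannot serve the long queue before slot $2$, so its discounted service is at most $M+\sum_{t=2}^{L+1}\beta^t$. Alternatively, robot~1 leaves at once and serves the long queue in slots $1,\dots,L$. The other robots serve in slot $0$. Robot~2 then travels to the abandoned task and serves it in slot $2$. The gain is at least $\beta+\beta^2-1-\beta^{L+1}$, which is positive for large $L$.
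\end{proof}

For $1/2<\beta\le\gamma$, optimal actions are still exhaustive by Proposition~\ref{prop:exh}(c). In this range the failure in (a) is caused by the routing rule alone.

\subsection{Fixed arrival rates}\label{sec:fixed}

The following identity charges all avoidable loss to tasks left without a robot.

\begin{proposition}\label{prop:identity}
Define
\[
\Phi(S,x)=\sum_{i=1}^N\frac{\theta^{\,x_i+\one\{i\notin S\}}}{1-\theta}-\frac{K\theta}{1-\beta},\qquad
g(t)=\sum_{i\notin S(t+1)}\bigl(\theta+\one\{i\in S(t)\}\bigr)\bigl(1-\theta^{x_i(t)}\bigr).
\]
Every policy that always uses the largest served set satisfies
\[
U_\pi(S,x)=\Phi(S,x)+\E\sum_{t\ge0}\beta^tg(t).
\]
In particular, $U\ge\Phi$. Infinite queues are allowed, with $\theta^\infty=0$.
\end{proposition}

\begin{proof}
Charge each robot's loss to the location where it starts the slot. By \eqref{eq:theta}, location $i$ contributes the following amount to $\ell+\beta\,\E\,\Phi(S',x-\one_D+a)-\Phi(S,x)$:
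\[
0\ \text{ if } i\in S',\qquad
-\theta^{x_i+1}\ \text{ if } i\notin S\cup S',\qquad
1-(1+\theta)\theta^{x_i}\ \text{ if } i\in S\setminus S' .
\]
The constant in $\Phi$ contributes $K\theta$, that is, $\theta$ for each location outside $S'$. The total is $g$. Multiply by $\beta^t$, take expectations and sum over $t$. The terms in $\Phi$ telescope because $\Phi$ is bounded. The last claim follows from $g\ge0$ and Proposition~\ref{prop:marginal}, with truncation for infinite queues.
\end{proof}

Under ESL, $g(t)\le K$, and $g(t)=0$ whenever at most $M$ locations are nonempty. From $z_L$, every exhaustive policy has $g(0)=\theta(1-\theta^L)$. Put
\[
c(p)=\frac1{1+\gamma(1-p)},
\]
which is the value of $\beta$ at which $\theta=\gamma$.

\begin{corollary}\label{cor:fleet}
Fix $p$, $K\ge1$ and $\beta>c(p)$. For all large $M$ and $N=M+K$, no exhaustive policy is optimal.
\end{corollary}

\begin{proof}
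Since $\theta>\gamma$, we can fix $L$ with $\theta(1-\theta^L)>1-\theta^2$. From $z_L$, send one robot to the long queue, let the others serve, and use ESL afterwards. Then $g(0)=1-\theta^2$.

At time $t\ge1$, a location served in slot $0$ is empty if it has had no arrival. Hence $\E g(t)\le K\,\Prob\{\Bin(M-1,q^t)<K\}$, which tends to zero as $M\to\infty$. By dominated convergence, $\E\sum_t\beta^tg(t)\to1-\theta^2$. For large $M$ this policy beats every exhaustive policy.
\end{proof}

The next example uses the first configuration in \cite[Table~I]{MC} and the discount factor of \cite{MALC}.

\begin{corollary}\label{cor:example}
For $N=6$, $M=2$, $p=1/15$ and $\beta=0.99$, no exhaustive policy is optimal.
\end{corollary}

\begin{proof}
Use the policy of the preceding proof from $z_\infty$. Robot~1 stays at the infinite queue, and robot~2 handles the other five. After the service of slot $t$, let $Y(t)$ be twice the number of tasks in those five queues, reduced by one if the next location of robot~2 is nonempty. Then $Y(0)=2$. Checking the cases in which robot~2 serves, switches and idles gives
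\[
Y(t+1)\le\bigl(Y(t)+A(t)-1\bigr)^+,
\]
where $A(t)$ is twice the number of arrivals to these queues in slot $t$. We have $\E A=2/3$ and $\E A(A-1)=46/45$. With $f(y)=y(y+1)$, it follows that
\[
\E f(Y(t+1))\le\E f(Y(t))-\tfrac23\,\E Y(t)+\tfrac{46}{45}.
\]
Summing with weights $\beta^t$ gives $\sum_t\beta^t\,\E Y(t)\le\frac32\bigl(6+\frac{4600}{45}\bigr)<164$.

At most $Y(t)/2$ tasks lie outside $S(t+1)$, so $g(t)\le(1-\theta)Y(t)/2$ for $t\ge1$. Also $g(0)\le2(1-\theta)$ and $1-\theta=5/467$. Thus $\E\sum_t\beta^tg(t)\le420/467<\theta$. The exhaustive action is strictly suboptimal at $z_\infty$, and by truncation also at $z_L$ for large $L$.
\end{proof}

The identity also gives a guarantee for ESL at every discount factor.

\begin{corollary}\label{cor:near}
Suppose $\Delta=M-(2N-M)p>0$ and all queues are initially empty. For every $\beta\in(0,1)$,
\[
V_{\mathrm{ESL}}-V^*\le\frac{2K}{(1-\beta)^3}\exp\Bigl(-\frac{\Delta^2}{2N}\Bigr).
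\]
\end{corollary}

\begin{proof}
Run ESL, and let $Y(t)$ be the number of nonempty queues after the service of slot $t$. Call $t$ \emph{good} if at most $M$ queues are nonempty at the start of the slot, no queue exceeds one after service, and $qY(t)\le Kp+\Delta/2$. Time $0$ is good. At a good time, $g(t)=0$ and all nonempty locations belong to $S(t+1)$.

Condition on the history up to a good time $t$, and write $Y=Y(t)$. The number of nonempty queues at the start of slot $t+1$ is distributed as $Y+\Bin(N-Y,p)$. Its mean is $Np+qY\le M-\Delta/2$. After the service of that slot, the $Y$ previously nonempty locations and the $K$ unoccupied ones hold only their latest arrival, and all others are empty. So $Y(t+1)\sim\Bin(Y+K,p)$.

If neither count exceeds its mean by more than $\Delta/2$, then $t+1$ is good, because
\[
qY(t+1)\le p(Kp+\Delta/2)+qpK+q\Delta/2=Kp+\Delta/2 .
\]
Hoeffding's inequality \cite{Hoe} states that $\Prob\{\Bin(n,p)>np+u\}\le e^{-2u^2/n}$ for $u>0$. Hence $t$ fails to be good with probability at most $2t\,e^{-\Delta^2/(2N)}$. Since $g(t)\le K$, the claim follows from Proposition~\ref{prop:identity} and \eqref{eq:VU}.
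\end{proof}

Exact optimality, on the other hand, is eventually lost at every arrival rate, including overloaded ones. The proof is in Section~\ref{app:every}.

\begin{proposition}\label{prop:every}
Fix $2\le M<N$ and $p\in(0,1)$. For all $\beta$ sufficiently close to $1$, ESL is not optimal.
\end{proposition}

\subsection{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
Consider the $M$-robot, $N$-location model.
\begin{enumerate}
\item Let $M\ge2$ and $N\ge M+3$. ESL is optimal in the symmetric system for every $p\in(0,1)$ if and only if $\beta\le1/2$.
\item Let $2\le M<N$. An optimal exhaustive policy exists for every $(p_1,\dots,p_N)\in(0,1)^N$ if and only if $\beta\le(\sqrt5-1)/2$.
\item Fix a common rate $p$. ESL is optimal for all $M\le N$ if $\beta\le b(p)$, and fails for some $M,N$ if $\beta>c(p)$. For each $2\le M<N$, it fails for all $\beta$ close enough to $1$.
\item Fix a common rate $p\le(3-\sqrt5)/2$. If $\beta<c(p)$, an optimal exhaustive policy exists for all $M\le N$. If $\beta>c(p)$, none exists for some $M,N$.
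\end{enumerate}
\end{theorem}

\begin{proof}
Since $b(p)>1/2$, part 1 follows from Theorem~\ref{thm:opt} and Proposition~\ref{prop:light}(a). Part 2 follows from Propositions~\ref{prop:exh}(c) and~\ref{prop:light}(b). Part 3 combines Theorem~\ref{thm:opt}, Corollary~\ref{cor:fleet} and Proposition~\ref{prop:every}. In part 4, $\beta<c(p)$ gives $\theta<\gamma\le q$, so Proposition~\ref{prop:exh}(b) applies. The other direction is Corollary~\ref{cor:fleet}.
\end{proof}

\section{CONCLUSIONS}

With several robots, the optimality of ESL depends on the discount factor. Uniformly over system sizes and common arrival rates, the exact threshold is $1/2$. For exhaustive service alone it is $(\sqrt5-1)/2$, and this remains true with unequal rates. Above these values a robot can gain by choosing a shorter queue, or by leaving a task for another robot. At large discount factors, ESL therefore cannot be assumed to be an exact benchmark, although it is nearly optimal in the large, lightly loaded systems of Corollary~\ref{cor:near}.

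Two thresholds remain undetermined. For $M\ge2$ and $N-M\in\{1,2\}$, our results place the rate-uniform threshold for ESL only between $1/2$ and $(\sqrt5-1)/2$. At a fixed rate $p$, they place its size-uniform threshold only between $b(p)$ and $c(p)$. Longer switching delays and the average-cost criterion are not treated here.

\section{APPENDIX}

This section contains the two deferred proofs. Neither is used in Theorem~\ref{thm:opt}.

\subsection{Proof of Proposition~\ref{prop:exh}(b) when $x_i=1$}\label{app:exh}

We drop the subscript $i$ from $p,q,\theta$. Let $i\in S\setminus S'$ and $\theta\le q$. We show that
\begin{equation}\label{eq:refined}
U(S,x)\le Q(S,x;S')-1+\theta+\theta^2 ,
\end{equation}
which makes $S'$ strictly suboptimal when $\theta<\gamma$.

Define system $G$ as in Proposition~\ref{prop:hold}. Let $\xi(t)$ be one plus its number of arrivals at $i$ before time $t$. Let $m\ge1$ be the first $t$ with $i\in S_{t+1}$, with $m=\infty$ if there is none.

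Take a second Bernoulli$(p)$ stream, independent of $G$, and let $T$ be the emptying time of one task under that stream. System $\Pi$ receives this stream at $i$ in slots $t<\min(T,m)$. All its other arrivals are those of $G$. Since $\min(T,m)$ is a stopping time, the arrivals of $\Pi$ have the correct law, and its controller can simulate $G$ by randomization.

Let $\Pi$ act as in Proposition~\ref{prop:hold} through slot $\min(T,m)$. If $T<m$, it then copies the positions and services of $G$ through slot $m$. In all cases it occupies $S_{m+1}$ at time $m+1$, and it acts optimally from then on. Compared with $G$, it loses one less in slot $0$, at most one more in slot $T$ if $T\le m$, and no more in any other slot up to $m$.

After the service of slot $m$, queue $i$ holds $\xi(m)$ tasks in $G$. In $\Pi$ it holds $\xi(m)-\xi(T)$ tasks if $T\le m$, and none otherwise. The other queues are at least as long in $\Pi$ as in $G$. Put $h(n)=\theta+\dots+\theta^n$. Applying \eqref{eq:mW} and averaging over $T$, which is independent of $G$, gives $U(S,x)\le Q(S,x;S')-1+\E Z_m$, where
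\[
Z_t=\sum_{s=1}^tqp^{s-1}\Bigl[\beta^s+\beta^t\theta^{\,\xi(t)-\xi(s)}h(\xi(s))\Bigr]+(\beta p)^t\,h(\xi(t))
\]
and $Z_\infty=\lim_tZ_t=\theta$.

From \eqref{eq:theta} and $\beta q=(1-\beta)\theta/(1-\theta)$ we get $\beta q+\beta\,\E h(n+a_i)=h(n+1)$. Hence $\E Z_1=h(2)=\theta+\theta^2$. Let $\mathcal F_t$ be the history of $G$ up to time $t$. For $t\ge1$, the same identities and $\xi(s)\ge1$ give
\begin{align*}
\E[Z_{t+1}-Z_t\mid\mathcal F_t]
&=\beta^t\theta^{\,\xi(t)+1}\Bigl[p^t-\sum_{s=1}^tqp^{s-1}\bigl(\theta^{-\xi(s)}-1\bigr)\Bigr]\\
&\le\beta^t\theta^{\,\xi(t)}\bigl[\theta-(1-p^t)\bigr]\le0 .
\end{align*}
So $(Z_t)_{t\ge1}$ is a bounded supermartingale, and $m$ is a stopping time for $(\mathcal F_t)$. Optional stopping gives $\E Z_m\le\theta+\theta^2$, which proves \eqref{eq:refined}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:every}}\label{app:every}

Suppose ESL is optimal along a sequence $\beta\uparrow1$. By truncation, its actions are then also optimal at states with infinite queues. Put $k=\lceil(1-\beta)^{-1/2}\rceil\ge2$, so that $\beta^k\to1$.

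Consider the following state $z$. Robot~1 is at location $1$ with one task, and robot~2 is at location $2$ with $k$ tasks. All other robots are at infinite queues. Location $3$ is unoccupied and has an infinite queue. The other $K-1$ unoccupied locations are empty; together with location $1$ they form a set $J$ of size $K$. Let $T_1,T_2$ be the emptying times of queues $1,2$ under uninterrupted service, and let $F=\{T_1<T_2\}$. Since $T_2\ge k$, we have $\Prob(F^c)\le p^{k-1}$.

\smallskip\noindent\textbf{(A) The cost of leaving early.} Let $\pi$ send robot~1 to location $3$ at once, keep every robot serving after that switch until time $T_2$, and then act optimally. The other robots also serve in slot $0$. If $Z'$ is its state at time $T_2$, then
\[
U(z)\le1+\E\bigl[\beta^{T_2}U(Z')\bigr].
\]
On $F$, ESL makes the same switch in slot $T_1$. Its state $Z$ at time $T_2$ equals $Z'$ with $T_1$ fewer tasks at location $1$. As ESL is optimal,
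\[
U(z)\ge\E\bigl[\one_F\bigl(\beta^{T_1}+\beta^{T_2}U(Z)\bigr)\bigr].
\]
Using $\E\beta^{T_1}=\theta$, $U\le M/(1-\beta)$ and $1-\theta\le(1-\beta)/q$, we obtain
\begin{equation}\label{eq:upper}
\E\bigl[\one_F\,\beta^{T_2}\bigl(U(Z)-U(Z')\bigr)\bigr]\le1-\theta+p^{k-1}\Bigl(1+\frac M{1-\beta}\Bigr)=O(1-\beta).
\end{equation}
The integrand is nonnegative by Proposition~\ref{prop:marginal}.

\smallskip\noindent\textbf{(B) The value of the abandoned task.} Let $B$ be the event that $J$ has no arrival in slot $0$, that $T_2\le2k/q$, and that location $1$ receives at least as many arrivals before $T_2$ as any other location of $J$. The arrivals in $J$ are independent of $T_2$, and $\E T_2=k/q$. Markov's inequality and symmetry give $\Prob(B)\ge q^K/(2K)$. On $B$ we have $T_1=1$, so $B\subseteq F$.

On $B$, queue $1$ is a longest finite queue in $Z$, and queue $2$ is empty. Moving robot~2 to location $1$ is an ESL action, or is equivalent to one by symmetry if all finite queues are empty. Writing $(S',y)$ for the result of this action,
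\[
U(Z)=1+W(S',y),\qquad U(Z')\le1+W(S',y+e_1).
\]
At $(S',y+e_1+a)$ all robots can serve, which leaves the vector $y+a$. Therefore
\[
W(S',y+e_1)\le\beta\,\E\,W(S',y+a)\le\beta\,W(S',y),
\]
and on $B$ we get
\begin{equation}\label{eq:lower}
U(Z)-U(Z')\ge(1-\beta)\,W(S',y).
\end{equation}

\smallskip\noindent\textbf{(C) The remaining loss diverges.} Fix such a pair $(S',y)$. Its finite queues are at most $2k/q$. Reset the clock so that the switch occurs in slot $\sigma_0=0$, and let $\sigma_1<\sigma_2<\cdots$ be the later slots in which robot~2 does not serve under ESL. Before the arrivals of slot $\sigma_j$, its next location holds some $n\le2k/q+\sigma_j$ tasks. The robot next finds that location empty after $n+1$ arrival-free slots there. Hence
\[
\E\sigma_{j+1}\le\E\sigma_j+\frac{2k/q+\E\sigma_j+1}{q}.
\]
By induction, $\E\sigma_j\le C_jk$, where $C_j$ depends only on $j$ and $p$. Jensen's inequality gives
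\[
W(S',y)=\sum_{j\ge1}\E\beta^{\sigma_j}\ge\sum_{j\ge1}\beta^{C_jk}.
\]
By \eqref{eq:lower}, the left side of \eqref{eq:upper} divided by $1-\beta$ is at least
\[
\frac{q^K}{2K}\,\beta^{2k/q}\sum_{j\ge1}\beta^{C_jk}.
\]
This tends to infinity because $\beta^k\to1$, which contradicts \eqref{eq:upper}. \hfill$\square$

\end{document}
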